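# Sharp bounds on the $L_2$ error of neural network regression estimates for sums of arbitrarily many ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Regression with a bounded response and an unknown, finitely supported design in $\mathbb R^d$ is studied. The regression function is a sum of ridge functions, and the design has at most $K$ distinct projections in each of the unknown ridge directions. The error bound of Hamers and Kohler for this model grows linearly with the number of summands. It is shown that the minimax $L_2$ error stops growing. For fixed $d$ and arbitrarily many summands its exact order is $\min\{1,K^{(d+1)/2}/n\}$, and this order is reached with $K^{(d-1)/2}$ summands. If each summand may depend on $k\le d$ projections, the exponent becomes $k(d+1)/(k+1)$. A neural network estimate with one hidden layer attains these rates without knowing the directions or their number. The main tool is a sharp bound on the dimension of the space spanned by all such summands on a finite set.

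**Keywords** Neural networks · Nonparametric regression · Ridge functions · Minimax rates · Curse of dimensionality

## 1 Introduction

A neural network with one hidden layer of $s$ neurons,
$$f(x)=c_0+\sum_{i=1}^{s}c_i\,\sigma(a_i^Tx+b_i)\qquad(x\in\mathbb R^d),$$
is a sum of *ridge functions*, that is, of functions which depend on $x$ through one linear projection. Throughout, $\sigma:\mathbb R\to[0,1]$ is an arbitrary squashing function: it is nondecreasing, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. With enough neurons such networks approximate every continuous function on a compact set (Hornik, Stinchcombe and White 1989). Being a sum of ridge functions is therefore usually regarded as a restriction only if the number or the size of the summands is limited. We show that for discrete data it is a strong restriction without either limit, provided that each projection takes few values.

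Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with values in $\mathbb R^d\times[-L,L]$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$ for the regression function. An estimate $m_n$ is computed from the first $n$ observations and judged by its $L_2$ error $\int|m_n-m|^2d\mu$. This error is the excess prediction risk, since
$$\mathbf E|f(X)-Y|^2-\mathbf E|m(X)-Y|^2=\int|f-m|^2d\mu. \tag{1}$$

Hamers and Kohler (2004, 2006) studied this problem for designs with finite support. Without assumptions on $m$, the optimal error is governed by the cardinality of the support, which may be exponential in $d$. In the second paper they therefore considered the projection pursuit model of Friedman and Stuetzle (1981),
$$m(x)=m_1(\beta_1^Tx)+\dots+m_{d^*}(\beta_{d^*}^Tx),\qquad |m_j|\le L. \tag{2}$$
If $L\ge1$ and each $\beta_j^TX$ takes at most $K$ values, their Theorem 2.3 bounds the expected $L_2$ error of a least squares neural network estimate by
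$$101L^2(2d+5)\log(48eL^2n^3)\cdot\frac{d^*K}{n}. \tag{3}$$

A design can have very many directions with few values. On $\{0,\dots,q-1\}^d$, for example, every integer vector $\beta$ with $(q-1)\|\beta\|_1<K$ qualifies. So $d^*$ may be far larger than $d$, and (3) then says little. This suggests the question of the present article: *how large can the error be if $K$ is given but $d^*$ is arbitrary?*

A first answer follows from known results. A function of a projection with $K$ values agrees on the design with a polynomial of degree at most $K-1$. Truncated least squares in a fixed linear space of dimension $N$ has excess risk at most $8L^2N/(n+1)$ (Mourtada, Vaškevičius and Zhivotovskiy 2021; see also Forster and Warmuth 2002). This gives a bound of order $\binom{d+K-1}{d}/n$, which for fixed $d$ is of order $K^d/n$. That is the cost of estimating an arbitrary function of $d$ variables with $K$ values each. We know of no better bound in the literature that is free of $d^*$.

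We prove that for fixed $d$ the correct order is
$$\min\Big\{1,\frac{K^{(d+1)/2}}{n}\Big\}.$$
Thus the ridge structure alone nearly halves the exponent. The bound (3) is sharp up to its logarithm for $d^*\le K^{(d-1)/2}$, and further summands change the minimax error only by a constant factor. We also treat the model
$$m(x)=\sum_{j=1}^{d^*}m_j(\beta_{j,1}^Tx,\dots,\beta_{j,k}^Tx), \tag{4}$$
a version with unknown directions of the interaction models in Stone (1994). There the exponent is $k(d+1)/(k+1)$, which increases from $(d+1)/2$ at $k=1$ to $d$ at $k=d$.

Other work on neural network regression obtains dimension reduction from smoothness and a fixed compositional structure (Bauer and Kohler 2019; Schmidt-Hieber 2020), or from norm constraints on the weights (Klusowski and Barron 2017). Biau (2026) derives minimax rates on a particular known finite design, with fixed interaction spaces. In our problem the design is arbitrary and itself determines which functions are allowed. The main difficulty is to bound the dimension of the space of these functions.

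For $d=2$ and $k=1$ this bound can be deduced from the incidence theorem of Szemerédi and Trotter (1983). Higher-dimensional incidence and projection theorems, such as those of Elekes and Tóth (2005) and Bright (2026), require nondegeneracy conditions which a design need not satisfy. We use linear independence in their place. In a basis of ridge functions, the members whose directions lie in a common hyperplane are independent functions of $d-1$ variables, so their number is controlled by induction. We combine this observation with a random partition, in the spirit of Clarkson et al. (1990) and Haussler (1995).

### 1.1 Notation

We write $|A|$ for the cardinality and $I_A$ for the indicator function of a set $A$, and $\beta^TA=\{\beta^Tx:x\in A\}$. For $p\in\mathbb N$ let $[p]=\{0,\dots,p-1\}$. Truncation at $\pm L$ is denoted by $T_L$. The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ stand for the Euclidean, $\ell_1$, maximum and Frobenius norms. Logarithms are natural. The support of $\mu$ is $\operatorname{supp}(X)$, and $S_n=\{X_1,\dots,X_n\}$.

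### 1.2 Outline

Section 2 presents the results. Section 3 contains the geometric inequality on which they rest. Least squares in spaces that depend on the sample is analyzed in Sect. 4. Section 5 treats approximation by networks and constructs the extremal designs. The proofs are completed in Sect. 6.

## 2 Main results

Let $L>0$ and $d,k,K\in\mathbb N$. For a finite nonempty set $A\subset\mathbb R^d$ put
$$\mathcal B_K(A)=\{\beta\in\mathbb R^d:|\beta^TA|\le K\}.$$
Let $\mathcal V_{k,K}(A)$ be the linear space of all functions on $A$ of the form (4), with arbitrary $d^*\in\mathbb N$, arbitrary $m_j:\mathbb R^k\to\mathbb R$, and $\beta_{j,l}\in\mathcal B_K(A)$. If $A'\subset A$, then $\mathcal B_K(A)\subset\mathcal B_K(A')$, so restriction maps $\mathcal V_{k,K}(A)$ into $\mathcal V_{k,K}(A')$. Define
$$D(d,k,K)=\max_A\,\dim\mathcal V_{k,K}(A),\qquad \gamma=\frac{k(d+1)}{k+1}.$$
The span of $\mathcal B_K(A)$ has a basis consisting of at most $d$ members of $\mathcal B_K(A)$, and every element of $\mathcal V_{k,K}(A)$ is a function of the corresponding projections. Hence the maximum exists and
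$$D(d,k,K)\le K^d. \tag{5}$$
Our first theorem replaces the exponent $d$ by $\gamma$.

**Theorem 2.1** *Let $d,k,K\in\mathbb N$ with $k\le d$. Then*
$$\big\lfloor (K/d)^{1/(k+1)}\big\rfloor^{k(d+1)}\le D(d,k,K)\le(74K)^{\gamma} \tag{6}$$
*and*
$$\sum_{i=0}^{k(K-1)}\binom di\le D(d,k,K)\le\binom{d+k(K-1)}{d}. \tag{7}$$

By (6), $D(d,k,K)$ is of exact order $K^\gamma$ for fixed $d$. The elementary bounds (7) cover the opposite case. For fixed $k,K$ and $d\to\infty$ they give $D(d,k,K)\sim d^{k(K-1)}/(k(K-1))!$.

Let $\mathcal P(d^*)$ be the class of all distributions of $(X,Y)$ such that $\operatorname{supp}(X)$ is finite, $|Y|\le L$ a.s., and (4) holds on $\operatorname{supp}(X)$ with $m_j:\mathbb R^k\to[-L,L]$ and $\beta_{j,l}\in\mathcal B_K(\operatorname{supp}(X))$. Let $\mathcal P(\infty)$ be the union of these classes. The minimax error is
$$R_n(d^*)=\inf_{m_n}\ \sup_{\mathcal P(d^*)}\ \mathbf E\int|m_n-m|^2d\mu\qquad(d^*\in\mathbb N\cup\{\infty\}).$$
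For $d^*=\infty$ it is determined by $D(d,k,K)$ up to absolute constants.

**Theorem 2.2** *For all $d,k,K,n\in\mathbb N$,*
$$\frac{L^2}{15}\min\Big\{1,\frac{D(d,k,K)}n\Big\}\le R_n(\infty)\le 8L^2\min\Big\{1,\frac{D(d,k,K)}n\Big\}.$$

The estimate used for this upper bound solves a new least squares problem at each point $x$. We now construct a single neural network which attains the rate $K^\gamma/n$.

For a finite nonempty set $S\subset\mathbb R^d$ define
$$\bar S=\{x\in\mathbb R^d:\ \beta^Tx\in\beta^TS\ \text{ for all }\beta\in\mathcal B_K(S)\}\supset S.$$
An *admissible flat* for $S$ is a set
$$F=\{x\in\mathbb R^d:\ \beta_l^Tx=v_l\ (l=1,\dots,k)\}\quad\text{with }\beta_l\in\mathcal B_K(S),\ v_l\in\beta_l^TS.$$
Given such a flat, choose $w\in\mathbb R^k$ so that $z\mapsto w^Tz$ is injective on $\beta_1^TS\times\dots\times\beta_k^TS$. Any $w$ outside finitely many hyperplanes will do. Put
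$$\ell_F(x)=\sum_{l=1}^kw_l(\beta_l^Tx-v_l),\qquad \sigma_{F,\lambda}(x)=\sigma(\lambda^2\ell_F(x)+\lambda)-\sigma(\lambda^2\ell_F(x)-\lambda).$$

The indicators of the admissible flats for $S_n$, restricted to $S_n$, span $\mathcal V_{k,K}(S_n)$. Select flats $F_1,\dots,F_N$ whose indicators form a basis. All these choices may follow any rule that depends only on $S_n$. Let $\hat f_n=\sum_{j=1}^Nc_jI_{F_j}$ minimize the empirical $L_2$ risk
$$\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2 \tag{8}$$
among the linear combinations of these indicators. The estimate is
$$m_n=T_L\Big(\sum_{j=1}^Nc_j\,\sigma_{F_j,\lambda}\Big), \tag{9}$$
where $\lambda$ is the least natural number for which the sum in (9) differs from $\hat f_n$ by at most $L/(4(n+1))$ on $\bar S_n$. Lemma 5.1 shows that such a number exists.

**Theorem 2.3** *Let $k\le d$. The estimate (9) is a truncated neural network with at most $2D(d,k,K)$ hidden neurons. If $\operatorname{supp}(X)$ is finite and $|Y|\le L$ a.s., then for all $n\in\mathbb N$*
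$$\mathbf E\int|m_n-m|^2d\mu\le\inf_{f\in\mathcal V_{k,K}(\operatorname{supp}(X))}\int|f-m|^2d\mu+L^2\,\frac{8D(d,k,K)+4D(d,1,K+1)+1}{n+1}.$$
*In particular, every distribution in $\mathcal P(\infty)$ satisfies*
$$\mathbf E\int|m_n-m|^2d\mu\le 13L^2\,\frac{(74(K+1))^{\gamma}}{n}.$$

It remains to find how many summands are needed to make the problem this hard.

**Theorem 2.4** *Let $k<d$. There is $c_d>0$, depending only on $d$, such that for all $K,d^*,n\in\mathbb N$*
$$R_n(d^*)\ge c_dL^2\min\Big\{1,\frac{d^*K^k}{n},\frac{K^\gamma}{n}\Big\}.$$
*Consequently, if $d^*\ge K^{k(d-k)/(k+1)}$, then*
$$c_dL^2\min\Big\{1,\frac{K^\gamma}n\Big\}\le R_n(d^*)\le R_n(\infty)\le 8\cdot74^dL^2\min\Big\{1,\frac{K^\gamma}n\Big\}.$$

**Remark 1** For $k=1$, fixed $d$ and $d^*\le K^{(d-1)/2}$, Theorem 2.4 shows that (3) is sharp up to its logarithmic factor whenever $n\ge d^*K$. For general $k$, each term of (4) agrees on the design with a ridge function whose projection takes at most $K^k$ values, as the choice of $w$ above shows. So (3) applies with $K^k$ in place of $K$, and the same conclusion holds for $d^*\le K^{k(d-k)/(k+1)}$ and $n\ge d^*K^k$.

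**Remark 2** For $k=1$, the upper bound in (6) can be read as follows. If sums of ridge functions in a given set of directions interpolate arbitrary data on $N$ points of $\mathbb R^d$, then the points have at least $N^{2/(d+1)}/74$ distinct projections in one of these directions. The exponent is optimal. No proof can work over all fields. On $\mathbb F_p^d$ every linear form takes at most $p$ values, while the characters are ridge functions and span a space of dimension $p^d$. Our proof uses the order of the real line.

**Remark 3** For the threshold function $\sigma=I_{[0,\infty)}$, the width $2D(d,k,K)$ has the right order for representing the model. There is a set of $D(d,k,K)$ points on which every function has the form (4); see the proof of Theorem 2.2. On this set the networks with $s$ neurons form a finite union of linear spaces of dimension at most $s+1$. They can approximate all functions only if $s\ge D(d,k,K)-1$.

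**Remark 4** The estimate (9) uses $k$, $K$ and $L$, but neither $d^*$ nor the directions. Its hidden units are selected from the observed design, and its outer weights are unconstrained and solve a linear least squares problem. We make no claim about the estimate of Hamers and Kohler (2006), which minimizes (8) over all inner weights. Also, the two sides of (6) differ by a factor of about $(74d)^\gamma$ for large $K$. We have not determined the exact dependence on $d$ when $d$ and $K$ grow together.

## 3 A bound on the dimension of spaces of ridge functions

A set $V\subset\{0,1\}^t$ has *VC dimension at most $d$* if there are no $d+1$ coordinates on which its elements show all $2^{d+1}$ patterns. An *edge* of $V$ is an unordered pair of elements which differ in exactly one coordinate. We use two known facts. Part (a) is the lemma of Sauer (1972), and part (b) is due to Haussler, Littlestone and Warmuth (1994).

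**Lemma 3.1** *Let $V\subset\{0,1\}^t$ have VC dimension at most $d$, where $t\ge d\ge1$. Then*

(a) *$|V|\le(et/d)^d$;*

(b) *$V$ has at most $d\,|V|$ edges.*

By a half-space we mean a set $\{x\in\mathbb R^d:\beta^Tx\le b\}$, where $\beta=0$ is allowed. For half-spaces $H_1,\dots,H_t$, the set of patterns $(I_{H_1}(x),\dots,I_{H_t}(x))$ has VC dimension at most $d$.

To see this, take $d+1$ of them. There is a relation $\sum_i\alpha_i\beta_i=0$ with some $\alpha_i>0$, so $\sum_i\alpha_i(\beta_i^Tx-b_i)$ does not depend on $x$. A point which lies outside $H_i$ exactly when $\alpha_i>0$ makes this sum positive. A point with the opposite pattern makes it nonpositive. Thus one of the two patterns is missing.

The next lemma produces two random points which are rarely equal and yet rarely separated. Its proof is the averaging argument behind the packing theorem of Haussler (1995).

**Lemma 3.2** *Let $A\subset\mathbb R^d$ be finite and nonempty, let $H$ be a random half-space with finitely many possible values, and let $\tau\ge1$. There is a random pair $(U,U')\in A\times A$, independent of $H$, whose law is a mixture of laws of i.i.d. pairs, such that*
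$$\mathbf P\{U=U'\}\le\frac{(e\tau)^d}{|A|}\qquad\text{and}\qquad\mathbf P\{I_H(U)\ne I_H(U')\}\le\frac2\tau. \tag{10}$$

*Proof* Put $t=\lfloor d\tau\rfloor\ge d$. Let $H_1,\dots,H_t$ and $H_{t+1}=H$ be i.i.d. The patterns with respect to $H_1,\dots,H_t$ divide $A$ into nonempty cells. Draw a cell with probability proportional to its size, and draw $U,U'$ independently and uniformly from it. Given $H_1,\dots,H_t$, the probability of $U=U'$ is the number of cells divided by $|A|$. Lemma 3.1(a) gives the first inequality.

Now condition on $H_1,\dots,H_{t+1}$. For $v\in\{0,1\}^{t+1}$ let $\pi(v)$ be the proportion of points of $A$ with pattern $v$. Let $\mathcal E_i$ be the set of those edges of $\{v:\pi(v)>0\}$ whose endpoints differ in coordinate $i$, and put
$$Q_i=\sum_{\{v,v'\}\in\mathcal E_i}\min\{\pi(v),\pi(v')\}.$$
The conditional probability that $H$ separates $U$ and $U'$ is
$$\sum_{\{v,v'\}\in\mathcal E_{t+1}}\frac{2\pi(v)\pi(v')}{\pi(v)+\pi(v')}\le2Q_{t+1}.$$
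Applying Lemma 3.1(b) to the sets $V_s=\{v:\pi(v)>s\}$, we get
$$\sum_{i=1}^{t+1}Q_i=\int_0^1(\text{number of edges of }V_s)\,ds\le d\int_0^1|V_s|\,ds=d.$$
The $Q_i$ have equal expectations. Hence $\mathbf EQ_{t+1}\le d/(t+1)\le1/\tau$. □

We can now reduce the dimension of the ambient space by one. Set $D(0,k,K)=1$.

**Theorem 3.1** *For all $d,k,K\in\mathbb N$ and $1\le\tau\le K$,*
$$D(d,k,K)\le\Big(\frac{5eK}{\tau}\Big)^k\Big((e\tau)^d+D(d-1,k,K)\Big).$$

*Proof* Fix $A$ and let $N=\dim\mathcal V_{k,K}(A)$, so that $1\le N\le|A|$. The single terms of (4) span this space. Hence it has a basis
$$\phi_j(x)=g_j(\beta_{j,1}^Tx,\dots,\beta_{j,k}^Tx),\qquad\beta_{j,l}\in\mathcal B_K(A),\quad j=1,\dots,N.$$
We bound from both sides the probability that two random points have equal projections in all directions of a random basis element. There are three steps.

*Step 1. Choice of the random points.* For $x\in A$ let $r_{j,l}(x)\in\{1,\dots,K\}$ be the position of $\beta_{j,l}^Tx$ in the increasing enumeration of $\beta_{j,l}^TA$. For $a\in\{1,\dots,K\}$ choose a half-space $H_{j,l,a}$ with
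$$H_{j,l,a}\cap A=\{x\in A:r_{j,l}(x)\le a\}.$$
Let $H$ be the half-space with a uniformly distributed index $(j,l,a)$, and take $(U,U')$ from Lemma 3.2. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of $(U,U')$. Define
$$W=\big(r_{J,l}(U)-r_{J,l}(U')\big)_{l=1}^k\in\mathbb Z^k,\qquad q=\mathbf P\{W=0\}.$$
Exactly $|r_{j,l}(x)-r_{j,l}(x')|$ of the half-spaces $H_{j,l,1},\dots,H_{j,l,K}$ separate $x$ and $x'$. By (10),
$$\mathbf E\|W\|_1=kK\,\mathbf P\{I_H(U)\neq I_H(U')\}\le kM,\qquad\text{where }M=2K/\tau.$$

*Step 2. A lower bound on $q$.* If $Z,Z'$ are i.i.d. in $\mathbb Z^k$, the Cauchy–Schwarz inequality gives $\mathbf P\{Z-Z'=z\}\le\mathbf P\{Z=Z'\}$ for every $z$. The law of $W$ is a mixture of laws of such differences. Thus $\mathbf P\{W=z\}\le q$ for every $z\in\mathbb Z^k$. By Jensen's inequality,
$$e^{-k}\le\mathbf Ee^{-\|W\|_1/M}\le q\Big(\sum_{s\in\mathbb Z}e^{-|s|/M}\Big)^k=q\Big(1+\frac{2}{e^{1/M}-1}\Big)^k\le q(1+2M)^k.$$
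Since $\tau\le K$, we have $1+2M\le5K/\tau$. Therefore
$$q\ge\Big(\frac{\tau}{5eK}\Big)^k. \tag{11}$$

*Step 3. An upper bound on $q$.* Fix distinct $x,x'\in A$ and put
$$\mathcal J(x,x')=\{j:\ \beta_{j,l}^T(x-x')=0\text{ for }l=1,\dots,k\}.$$
Let $\Pi$ be the orthogonal projection onto $(x-x')^\perp$, which we identify with $\mathbb R^{d-1}$. For $j\in\mathcal J(x,x')$ we have $\beta_{j,l}^Ta=\beta_{j,l}^T\Pi a$ for all $a\in A$. So $\phi_j=\tilde\phi_j\circ\Pi$ with $\tilde\phi_j\in\mathcal V_{k,K}(\Pi A)$.

A linear relation among these $\tilde\phi_j$ would give one among the $\phi_j$. Hence $|\mathcal J(x,x')|\le D(d-1,k,K)$. This also holds for $d=1$, where the functions in question are constant.

The event $W=0$ requires either $U=U'$, or $U\ne U'$ and $J\in\mathcal J(U,U')$. Using the independence of $J$, the first bound in (10) and $N\le|A|$, we obtain
$$q\le\frac{(e\tau)^d+D(d-1,k,K)}{N}.$$
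Comparison with (11) proves the theorem. □

## 4 A general result on least squares in spaces that depend on the sample

The following leave-one-out inequality is the argument of Mourtada et al. (2021, Theorem 1), which builds on Forster and Warmuth (2002). We prove it in a form that allows arbitrary minimizers.

**Lemma 4.1** *Let $V$ be a linear subspace of $\mathbb R^{n+1}$ and let $y\in[-L,L]^{n+1}$. For each $i$ let $v^{(i)}\in V$ minimize $\sum_{j\ne i}(v_j-y_j)^2$ over $v\in V$. Then*
$$\sum_{i=1}^{n+1}\big(T_Lv^{(i)}_i-y_i\big)^2\le\min_{v\in V}\|v-y\|^2+8L^2\dim V.$$

*Proof* Let $P$ be the orthogonal projection onto $V$. Let $y'$ be obtained from $y$ by replacing $y_i$ with $v_i^{(i)}$. Every $v\in V$ satisfies
$$\|v-y'\|^2\ge\sum_{j\ne i}(v_j-y_j)^2\ge\|v^{(i)}-y'\|^2,$$
so $Py'=v^{(i)}$. The $i$th coordinate of this identity gives
$$(Py)_i-y_i=(1-P_{ii})(v_i^{(i)}-y_i).$$
The number $e_i=|T_Lv_i^{(i)}-y_i|$ is at most $2L$ and at most $|v_i^{(i)}-y_i|$. Hence
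$$((Py)_i-y_i)^2\ge(1-P_{ii})^2e_i^2\ge e_i^2-8L^2P_{ii}.$$
Sum over $i$ and use $\sum_iP_{ii}=\dim V$. □

**Theorem 4.1** *Let $\operatorname{supp}(X)$ be finite, $|Y|\le L$ a.s. and $\epsilon,\eta\ge0$. Let $m_n$ be an estimate with values in $[-L,L]$. Suppose that, with probability at least $1-\eta$, some minimizer $f$ of (8) over $\mathcal V_{k,K}(S_n\cup\{X\})$ satisfies $|m_n(X)-T_Lf(X)|\le\epsilon$. Then*
$$\mathbf E\int|m_n-m|^2d\mu\le\inf_{g\in\mathcal V_{k,K}(\operatorname{supp}(X))}\int|g-m|^2d\mu+\frac{8L^2D(d,k,K)}{n+1}+4L^2\eta+4L\epsilon.$$

*Proof* Take $n+1$ observations, and let $m_n^{(i)}$ be the estimate computed without the $i$th one. The space
$$V=\{(f(X_1),\dots,f(X_{n+1})):f\in\mathcal V_{k,K}(S_{n+1})\}$$
has dimension at most $D(d,k,K)$ and does not depend on $i$.

Call $i$ *good* if the minimizer $v^{(i)}$ in Lemma 4.1, with $y=(Y_1,\dots,Y_{n+1})$, can be chosen so that $|m_n^{(i)}(X_i)-T_Lv^{(i)}_i|\le\epsilon$. Make this choice for good $i$, and choose any minimizer otherwise. By exchangeability each $i$ is good with probability at least $1-\eta$. For every $i$,
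$$|m_n^{(i)}(X_i)-Y_i|^2\le|T_Lv_i^{(i)}-Y_i|^2+4L\epsilon+4L^2I_{\{i\text{ is not good}\}}.$$

If $g\in\mathcal V_{k,K}(\operatorname{supp}(X))$, then $(g(X_i))_{i=1}^{n+1}\in V$ a.s. Average the last display over $i$, apply Lemma 4.1 and take expectations. This gives
$$\mathbf E|m_n(X)-Y|^2\le\mathbf E|g(X)-Y|^2+\frac{8L^2D(d,k,K)}{n+1}+4L\epsilon+4L^2\eta.$$
The assertion follows from (1). □

A direction may have at most $K$ values on the sample and many more on the support. The dimension bound shows that a new observation rarely reveals this for any direction.

**Lemma 4.2** *If $\operatorname{supp}(X)$ is finite, then*
$$\mathbf P\{X\notin\bar S_n\}\le\frac{D(d,1,K+1)}{n+1}.$$

*Proof* Put $S^{(i)}=\{X_j:j\le n+1,\ j\ne i\}$, and call $i$ *exceptional* if $X_i\notin\overline{S^{(i)}}$. For such an $i$ there is $\beta\in\mathcal B_K(S^{(i)})$ with $\beta^TX_i\notin\beta^TS^{(i)}$. Then $\beta\in\mathcal B_{K+1}(S_{n+1})$, and on $S_{n+1}$ the function $I_{\{X_i\}}$ is a ridge function in direction $\beta$. So it belongs to $\mathcal V_{1,K+1}(S_{n+1})$.

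The points $X_i$ with exceptional indices are distinct, and their indicators are linearly independent. Hence at most $D(d,1,K+1)$ indices are exceptional. Each of the $n+1$ indices is exceptional with probability $\mathbf P\{X\notin\bar S_n\}$. □

## 5 Approximation properties of neural networks and of sums of ridge functions

We first show that two neurons suffice for each admissible flat.

**Lemma 5.1** *If $F$ is an admissible flat for $S$, then $\sigma_{F,\lambda}\to I_F$ uniformly on $\bar S$ as $\lambda\to\infty$.*

*Proof* For $x\in\bar S$, both $(\beta_l^Tx)_{l=1}^k$ and $(v_l)_{l=1}^k$ lie in the finite set $\beta_1^TS\times\dots\times\beta_k^TS$. Thus $\ell_F$ takes finitely many values on $\bar S$. By the choice of $w$, it vanishes at $x\in\bar S$ exactly when $x\in F$.

If $\ell_F(x)=0$, then $\sigma_{F,\lambda}(x)=\sigma(\lambda)-\sigma(-\lambda)\to1$. Otherwise the two arguments $\lambda^2\ell_F(x)\pm\lambda$ tend to the same infinite limit, and $\sigma_{F,\lambda}(x)\to0$. □

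Next we construct the designs for the lower bounds. Let $k\le d$, and let $h,p\in\mathbb N$ satisfy $p\ge h^{k+1}$. Put
$$r=d-k,\qquad u=h^k,\qquad A_{p,h}=[p]^k\times[u]^r.$$
Write the points of $A_{p,h}$ as $(y,z)$ with $y\in[p]^k$ and $z\in[u]^r$. Let $B$ range over the $k\times r$ matrices with columns $b_1,\dots,b_r\in[h]^k$. There are $u^r$ such matrices. Since $p-1+r(h-1)(u-1)<dp$,
$$y+Bz\in[dp]^k\qquad\text{for all }(y,z)\in A_{p,h}. \tag{12}$$
So the $k$ components of $y+Bz$ are linear forms with at most $dp$ values each.

For $d=2$ and $k=1$ this is the grid with which Elekes (2002) shows that the Szemerédi–Trotter theorem is sharp. In that case the next lemma is an instance of the uniqueness criterion of Katz (1978) in discrete tomography.

**Lemma 5.2** *Every function on $A_{p,h}$ has the form $\sum_Bg_B(y+Bz)$ with $g_B:\mathbb R^k\to\mathbb R$.*

*Proof* Choose $kp$ real numbers which are linearly independent over $\mathbb Q$, and divide them into sets $\Theta_1,\dots,\Theta_k$ of size $p$. For $t\in\Theta_1\times\dots\times\Theta_k$ consider
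$$\exp(t^T(y+Bz))=\exp(t^Ty)\prod_{l=1}^r\exp(t^Tb_l)^{z_l}.$$
For fixed $t$ the $u$ numbers $\exp(t^Tb)$, $b\in[h]^k$, are distinct. By the Vandermonde determinant, the functions $s\mapsto\exp(t^Tb)^s$ span all functions on $[u]$. As $B$ varies, the displayed functions therefore span all functions $\exp(t^Ty)g(z)$.

By the same argument in each coordinate of $y$, the functions $\exp(t^Ty)$ span all functions on $[p]^k$ as $t$ varies. □

Lemma 5.2 gives no control over the size of the $g_B$. For Theorem 2.4 we need many well separated functions whose summands are all bounded. We obtain them from the inequality of Šidák (1967): every centered Gaussian vector $(Z_1,\dots,Z_s)$ satisfies
$$\mathbf P\{|Z_1|\le1,\dots,|Z_s|\le1\}\ge\prod_{i=1}^s\mathbf P\{|Z_i|\le1\}. \tag{13}$$
The use of (13) to find many vectors satisfying a system of bounds goes back to Gluskin (1989).

**Lemma 5.3** *Let $k<d$. Suppose that $p$ is a prime with $p\ge h^{k+1}$, or that $p=h=1$. Put $A=A_{p,h}$, $N=|A|$ and $\|f\|_A^2=N^{-1}\sum_{x\in A}|f(x)|^2$. Let $\mathcal F$ be the set of all $f:A\to[-1,1]$ of the form*
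$$f(y,z)=\sum_Bg_B(y+Bz)\qquad\text{with }g_B:\mathbb R^k\to[-1,1].$$
*There is $\epsilon_d>0$, depending only on $d$, such that $\mathcal F$ contains at least $e^{2N}$ functions whose pairwise $\|\cdot\|_A$-distances exceed $\epsilon_d$.*

*Proof* We construct a Gaussian random function which lies in $\mathcal F$ with far greater probability than in any small ball.

*Step 1. A system of exponentials with small correlations.* For $t\in\Theta=\{0,1/p,\dots,(p-1)/p\}^k$ put
$$\psi_{t,B}(y,z)=\exp\big(2\pi\mathrm i\,t^T(y+Bz)\big).$$
In the inner product belonging to $\|\cdot\|_A$, summation over $y$ shows that $\psi_{t,B}$ and $\psi_{t',B'}$ are orthogonal for $t\ne t'$. Moreover,
$$|\langle\psi_{t,B},\psi_{t,B'}\rangle|^2=\prod_{l=1}^r\kappa\big(t^T(b_l-b_l')\big),\qquad\text{where }\kappa(\theta)=\Big|\frac1u\sum_{s\in[u]}e^{2\pi\mathrm is\theta}\Big|^2.$$

Let $\Phi(t)$ be the sum of $\kappa(t^Tc)$ over all $c\in\mathbb Z^k$ with $\|c\|_\infty<h$. If such a $c$ is nonzero and $t$ is uniform on $\Theta$, then $t^Tc$ is uniform modulo $1$ on $\{0,1/p,\dots,(p-1)/p\}$, because $p$ is a prime with $p\ge h$. Expanding the square and using $u\le p$, we see that $\kappa(t^Tc)$ then has mean $1/u$.

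The mean of $\Phi$ is therefore at most $1+(2h)^k/u\le2^{k+1}$. By Markov's inequality, the set $\Theta_0=\{t\in\Theta:\Phi(t)\le2^{k+2}\}$ has at least $p^k/2$ elements.

Let $\Psi$ be the $N\times M$ matrix whose columns are the $\psi_{t,B}$ with $t\in\Theta_0$. Here $M=|\Theta_0|u^r\ge N/2$. For fixed $t$ and $B$ we have $\sum_{B'}|\langle\psi_{t,B},\psi_{t,B'}\rangle|^2\le\Phi(t)^r$. Thus
$$\|N^{-1}\Psi^*\Psi\|_F^2\le M\Gamma,\qquad\text{where }\Gamma=2^{(k+2)r}. \tag{14}$$

*Step 2. The random function.* Let $\xi_{t,B},\xi'_{t,B}$ be independent standard normal variables. For $v\in[dp]^k$ put
$$G_B(v)=\frac1{\sqrt M}\sum_{t\in\Theta_0}\big(\xi_{t,B}\cos(2\pi t^Tv)+\xi'_{t,B}\sin(2\pi t^Tv)\big),$$
and put $G_B(v)=0$ for all other $v$. Define $G(y,z)=\sum_BG_B(y+Bz)$ on $A$.

By (12), each $G(x)$ has variance $1$. Each $G_B(v)$ has variance at most $1$. Counting $x\in A$, the matrices $B$ and $v\in[dp]^k$, there are $N+u^r(dp)^k=(1+d^k)N$ of these variables. Each lies in $[-1,1]$ with probability at least $1/2$. So (13) yields
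$$\mathbf P\{G\in\mathcal F\}\ge2^{-(1+d^k)N}. \tag{15}$$

*Step 3. Small balls.* The vector $N^{-1/2}(G(x))_{x\in A}$ has covariance matrix $\operatorname{Re}(\Psi\Psi^*)/(NM)$. Since $\|\Psi\Psi^*\|_F=\|\Psi^*\Psi\|_F$, its eigenvalues $\lambda_1,\dots,\lambda_N\ge0$ satisfy, by (14),
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i^2\le\frac\Gamma M\le\frac{2\Gamma}N.$$
The eigenvalues which are at least $1/(2N)$ have sum at least $1/2$. By the Cauchy–Schwarz inequality there are at least $N/(8\Gamma)$ of them.

For fixed $f:A\to\mathbb R$, the variable $\|G-f\|_A^2$ has the law of $\sum_i(\sqrt{\lambda_i}Z_i-a_i)^2$, with constants $a_i$ and independent standard normal $Z_i$. For $s>0$, Gaussian integration gives
$$\mathbf E\exp\big(-s(\sqrt{\lambda_i}Z_i-a_i)^2\big)\le(1+2s\lambda_i)^{-1/2}.$$
Take $0<\epsilon\le1$ and $s=N/\epsilon^2$. By Markov's inequality,
$$\mathbf P\{\|G-f\|_A\le\epsilon\}\le e^N\prod_{i=1}^N\Big(1+\frac{2N\lambda_i}{\epsilon^2}\Big)^{-1/2}\le e^N\epsilon^{N/(8\Gamma)}. \tag{16}$$

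*Step 4. Counting.* Take a maximal subset of the bounded set $\mathcal F$ with pairwise distances greater than $\epsilon$. The closed balls of radius $\epsilon$ about its elements cover $\mathcal F$. By (15) and (16), it has at least
$$2^{-(1+d^k)N}e^{-N}\epsilon^{-N/(8\Gamma)}$$
elements. This number equals $e^{2N}$ for $\epsilon=(e^32^{1+d^k})^{-8\Gamma}$. Let $\epsilon_d$ be the smallest of these values over $k=1,\dots,d-1$. □

## 6 Proof of Theorems 2.1–2.4

*Proof of Theorem 2.1* Put $\rho=(74K)^{k/(k+1)}$. The upper bound in (6) says that $D(d,k,K)\le\rho^{d+1}$, and we prove this for all $d\ge0$. If $\rho\ge K$, it follows from (5).

Otherwise $\tau=\rho/e$ lies in $[1,K]$, because $\rho\ge\sqrt{74}>e$. We use induction on $d$, starting from $D(0,k,K)=1$. If $D(d-1,k,K)\le\rho^d$, then Theorem 3.1 and $10e^2<74$ give
$$D(d,k,K)\le\Big(\frac{5e^2K}\rho\Big)^k\cdot2\rho^d\le(74K)^k\rho^{d-k}=\rho^{d+1}.$$

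For the lower bound in (6), put $h=\lfloor(K/d)^{1/(k+1)}\rfloor$. We may assume $h\ge1$. With $p=h^{k+1}$ we have $dp\le K$. By (12) and Lemma 5.2,
$$D(d,k,K)\ge|A_{p,h}|=h^{k(k+1)+k(d-k)}=h^{k(d+1)}.$$

The upper bound in (7) is the standard polynomial argument (cf. Alon and Solymosi 2021, Sect. 4). By Lagrange interpolation, each term of (4) agrees on $A$ with a polynomial of degree at most $K-1$ in each of its $k$ arguments. This is a polynomial in $x$ of total degree at most $k(K-1)$.

For the lower bound in (7), take $A=\{0,1\}^d$. A product of at most $K-1$ distinct coordinates is a function of their sum, and this sum takes at most $K$ values. Every multilinear monomial of degree at most $k(K-1)$ is a product of $k$ such functions, so it lies in $\mathcal V_{k,K}(A)$. These monomials are linearly independent on $A$. □

*Proof of Theorem 2.2* Write $D=D(d,k,K)$. For each $x$ let $f_x$ be the minimizer of (8) over $\mathcal V_{k,K}(S_n\cup\{x\})$ whose vector of values has the least Euclidean norm. Put $m_n(x)=T_Lf_x(x)$. Theorem 4.1 with $\epsilon=\eta=0$ gives $R_n(\infty)\le8L^2D/(n+1)$. The zero estimate gives $R_n(\infty)\le L^2$.

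For the lower bound we use Assouad's method (see Tsybakov 2009, Chap. 2). Choose $A$ with $\dim\mathcal V_{k,K}(A)=D$. There is a subset $A'$ of $D$ points at which the evaluation functionals on this space are linearly independent. Then every function on $A'$ has the form (4) with directions in $\mathcal B_K(A')$. We may set each $m_j$ to zero outside a finite set and split it into equal parts bounded by $L$. Hence every distribution on $A'\times[-L,L]$ belongs to $\mathcal P(\infty)$.

Let $\delta=\frac12\min\{1,D/n\}^{1/2}$. For $\omega\in\{-1,1\}^{A'}$ let $X$ be uniform on $A'$ and
$$\mathbf P\{Y=\pm L\mid X=x\}=\frac{1\pm\delta\omega(x)}2,$$
so that $m=\delta L\omega$. Suppose that $\omega$ and $\omega'$ differ only at $x$, and let $P,P'$ be the probability mass functions of the sample under the two distributions. Then
$$\sum\sqrt{PP'}=\Big(1-\frac{1-\sqrt{1-\delta^2}}D\Big)^n\ge1-\frac{n\delta^2}D\ge\frac34.$$
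The Cauchy–Schwarz inequality gives $\sum\min\{P,P'\}\ge\frac12\big(\sum\sqrt{PP'}\big)^2\ge9/32$.

For all real $a$ we have $(a-\delta L)^2+(a+\delta L)^2\ge2\delta^2L^2$. So for any estimate, the average of $\mathbf E|m_n(x)-m(x)|^2$ under the two distributions is at least $9\delta^2L^2/32$. Averaging over $\omega$ and $x$ yields
$$R_n(\infty)\ge\frac9{128}L^2\min\Big\{1,\frac Dn\Big\},$$
and $9/128>1/15$. □

*Proof of Theorem 2.3* The network has $2N$ hidden neurons, and $N=\dim\mathcal V_{k,K}(S_n)\le D(d,k,K)$.

Suppose that $X\in\bar S_n$. Then $\mathcal B_K(S_n\cup\{X\})=\mathcal B_K(S_n)$, so the restriction of $\hat f_n$ to $S_n\cup\{X\}$ belongs to $\mathcal V_{k,K}(S_n\cup\{X\})$. It minimizes (8) over this space, because every element of the space restricts to an element of $\mathcal V_{k,K}(S_n)$. By the choice of $\lambda$,
$$|m_n(X)-T_L\hat f_n(X)|\le\frac L{4(n+1)}.$$

By Lemma 4.2, Theorem 4.1 applies with $\epsilon=L/(4(n+1))$ and $\eta=D(d,1,K+1)/(n+1)$. This is the first inequality of the theorem. On $\mathcal P(\infty)$ the infimum vanishes. The second inequality then follows from (6) and $\gamma\ge(d+1)/2$. □

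*Proof of Theorem 2.4* Put $r=d-k$. If $K\ge2d$, Bertrand's postulate provides a prime $p$ with $K/(2d)<p\le K/d$. Let
$$h=\Big\lfloor\min\big\{p^{1/(k+1)},\,(d^*)^{1/(kr)}\big\}\Big\rfloor\ge1.$$
If $K<2d$, let $p=h=1$, so that $A_{p,h}$ is a single point.

In both cases there are $h^{kr}\le d^*$ matrices $B$, and each component of $y+Bz$ takes at most $K$ values on $A=A_{p,h}$. Since $k+kr/(k+1)=\gamma\le d$, the size of $A$ satisfies
$$N=p^kh^{kr}\ge2^{-kr}(2d)^{-d}\min\{K^\gamma,\,d^*K^k\}. \tag{17}$$

Let $f_1,\dots,f_s$, with $s\ge e^{2N}$, be the functions from Lemma 5.3, and let $\delta=\min\{1,N/(2n)\}^{1/2}$. Define the distribution $P_i$ by taking $X$ uniform on $A$ and
$$\mathbf P\{Y=\pm L\mid X=x\}=\frac{1\pm\delta f_i(x)}2.$$
Its regression function is $\delta Lf_i$. Adding zero summands if necessary, we see that $P_i\in\mathcal P(d^*)$.

Let $P_0$ be defined in the same way from the zero function. The Kullback–Leibler divergence is bounded by the $\chi^2$-divergence, so
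$$\operatorname{KL}(P_i^{\otimes n}\,\|\,P_0^{\otimes n})\le n\delta^2\|f_i\|_A^2\le N/2.$$
Fano's inequality (see Tsybakov 2009, Chap. 2) states that if $s$ distributions have divergence at most $\alpha$ from a common distribution, then every rule for identifying them has average error probability at least $1-(\alpha+\log2)/\log s$. Here this is at least
$$1-\frac{N/2+\log2}{2N}>\frac13.$$

Given an estimate $m_n$, select an index $i$ for which $\|m_n-\delta Lf_i\|_A$ is smallest. Whenever this rule errs, $\|m_n-m\|_A\ge\delta L\epsilon_d/2$. Hence
$$R_n(d^*)\ge\frac{\epsilon_d^2L^2}{12}\min\Big\{1,\frac N{2n}\Big\}.$$
Together with (17), this proves the first assertion.

If $d^*\ge K^{k(d-k)/(k+1)}$, then $d^*K^k\ge K^\gamma$. The second assertion now follows from the first, from $\mathcal P(d^*)\subset\mathcal P(\infty)$, and from Theorems 2.1 and 2.2. □
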